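# A SHORT PROOF OF WEAK CONVERGENCE FOR EQUILIBRIUM PROBLEMS AND ASYMPTOTICALLY k-STRICT PSEUDO-CONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Su studied a Mann-type scheme in Hilbert space for a monotone equilibrium problem coupled with the fixed point problem of an asymptotically $k$-strict pseudo-contractive mapping $S$. Their main theorem asserts weak convergence when a common solution exists, under the usual regularity conditions on the bifunction and three conditions on the parameters. We give a short, self-contained proof under the same hypotheses. By evaluating the defining inequality of $S$ at the points $S^nu_n$ computed by the scheme, we replace the customary residual estimates and the demiclosedness principle with one identity and a passage to the limit. Their two strong convergence theorems, under a distance condition and under semicompactness, follow in a few lines.

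*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Equilibrium problem, asymptotically $k$-strict pseudo-contractive mapping, Mann iteration, weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ defines an equilibrium problem, whose solution set is

$$EP(F)=\{x\in C: F(x,y)\ge 0\ \text{ for all } y\in C\}. \tag{1.1}$$

Variational inequalities and convex minimization problems are of this form; see Blum and Oettli [1].

Let $0\le k<1$, and let $\gamma_n\ge0$ with $\gamma_n\to0$. One calls $S:C\to C$ *asymptotically $k$-strict pseudo-contractive with sequence $\{\gamma_n\}$* when

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2 \tag{1.2}$$

for all $x,y\in C$ and $n\ge1$. This class goes back to Liu [7]. The *$k$-strict pseudo-contractive* mappings of Browder and Petryshyn [2] are defined by the single case $n=1$ of (1.2), with $\gamma_1=0$. We write $F(S)$ for the fixed point set of $S$.

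Kim and Xu [5] proved a weak convergence theorem for the modified Mann iteration of a mapping satisfying (1.2). Ceng, Al-Homidan, Ansari and Yao [3] combined a Mann step for a $k$-strict pseudo-contractive mapping with a proximal step for $F$. Wang and Su [12] then considered the scheme

$$\begin{cases} u_n\in C,\quad F(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] x_{n+1}=\alpha_nu_n+(1-\alpha_n)S^nu_n,\quad n\ge1,\end{cases} \tag{1.3}$$

with $x_1\in H$. Their main result is Theorem 3.1 below. Related theorems were obtained by Yao, Zhou and Liou [13] for mixed equilibrium problems, and by Kumam, Petrot and Wangkeeree [6] for finite families of mappings.

The difficult point is to show that weak cluster points are fixed by $S$, because the scheme directly controls only $u_n-S^nu_n$, in which the exponent moves with the index. The customary route (compare [5, 11]) has three stages:

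1. Pass from the exponent $n$ to the exponent $1$.
2. Telescope from the exponent $1$ to each fixed exponent $m$.
3. Apply a demiclosedness principle, proved by estimating $\limsup_i\|x_{n_i}-S^mw\|^2$ in two ways.

The proof in [12] includes the third stage, as well as a long computation transferring the residual from $u_n$ to $x_{n+1}$. The relation $\limsup_m\limsup_n\|x_n-S^mx_n\|=0$, which the first two stages would supply, is used there without derivation.

In this note we work with $v_n=S^nu_n$ instead. The residual $v_n-S^mv_n$ is exactly the difference of two residuals with moving exponent, so a single estimate handles every $m$. Substituting $v_n$ and a weak cluster point $w$ into the inner product form of (1.2) then gives $\|w-S^mw\|^2=O(\gamma_m)$ at once.

The remaining ingredients are known, and we prove them where they occur. The inner product form of (1.2) comes from [2] and, for asymptotic mappings, from Osilike [10]. Comparing iterates at shifted indices is an idea of Schu [11]. Step 1 below is the usual quasi-Fejér estimate. Step 3 is Minty's argument [8], as used in [1, 12], and Step 4 is Opial's argument [9].

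## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We take for granted three textbook facts about $H$: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and convex lower semicontinuous functions on such sets are weakly lower semicontinuous.

The hypotheses on $F$ are that, for all $x,y,z\in C$:

- $(A_1)$ $F(x,x)=0$;
- $(A_2)$ $F(x,y)+F(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- $(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for any $x_n\in H$ and $r_n>0$, exactly one $u_n$ satisfies the first line of (1.3); see [1, 4]. Our proofs do not use this fact, since they apply to any sequences satisfying (1.3).

**Lemma 2.1.** *Let $S$ satisfy (1.2). Put $R_n=I-S^n$ and $L=(2+\sup_n\gamma_n)/(1-k)$. For $x,y\in C$ and $n\ge1$,*

$$(1-k)\|R_nx-R_ny\|^2\le2\langle R_nx-R_ny,x-y\rangle+\gamma_n\|x-y\|^2, \tag{2.1}$$

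$$\|R_nx-R_ny\|\le L\|x-y\|. \tag{2.2}$$

*In particular, $S$ is continuous.*

*Proof.* With $h=x-y$ and $d=R_nx-R_ny$, inequality (1.2) reads $\|h-d\|^2\le(1+\gamma_n)\|h\|^2+k\|d\|^2$. Expanding the square gives (2.1). If $\|d\|\le\|h\|$, then (2.2) holds because $L\ge1$. Otherwise (2.1) gives $(1-k)\|d\|^2\le(2+\gamma_n)\|d\|\|h\|$, and we divide by $\|d\|$. □

## 3. Weak convergence results

**Theorem 3.1** ([12, Theorem 3.1]). *Suppose that $F$ satisfies $(A_1)$–$(A_4)$, that $S:C\to C$ is asymptotically $k$-strict pseudo-contractive with sequence $\{\gamma_n\}$, and that $\Omega:=F(S)\cap EP(F)$ is nonempty. Let $\{x_n\}$ and $\{u_n\}$ satisfy (1.3), where*

1. *$k<\alpha\le\alpha_n\le\beta<1$ for all $n$, with constants $\alpha,\beta$;*
2. *$\sum_n(1-\alpha_n)\gamma_n<\infty$;*
3. *$r_n>0$ and $\liminf_n r_n>0$.*

*Then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Omega$.*

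*Proof.* Put $t_n=1-\alpha_n$. By (1.3) and $(A_2)$,

$$x_{n+1}=u_n-t_nR_nu_n,\qquad r_nF(y,u_n)\le\langle y-u_n,u_n-x_n\rangle\quad(y\in C). \tag{3.1}$$

**Step 1.** *For each $p\in\Omega$ the sequence $\|x_n-p\|$ converges, and*

$$x_n-u_n\to0,\qquad R_nu_n\to0,\qquad u_{n+1}-u_n\to0. \tag{3.2}$$

Since $F(p,u_n)\ge0$, taking $y=p$ in (3.1) gives $\langle u_n-p,x_n-u_n\rangle\ge0$. Hence

$$\|u_n-p\|^2+\|x_n-u_n\|^2\le\|x_n-p\|^2.$$

Since $R_np=0$, inequality (2.1) for the pair $u_n,p$ gives

$$\begin{aligned}\|x_{n+1}-p\|^2&=\|u_n-p\|^2-2t_n\langle R_nu_n,u_n-p\rangle+t_n^2\|R_nu_n\|^2\\&\le(1+t_n\gamma_n)\|u_n-p\|^2-t_n(\alpha_n-k)\|R_nu_n\|^2.\end{aligned}$$

With $c=(1-\beta)(\alpha-k)>0$, these combine to

$$\|x_{n+1}-p\|^2+\|x_n-u_n\|^2+c\|R_nu_n\|^2\le(1+\gamma_n)\|x_n-p\|^2. \tag{3.3}$$

Conditions (1) and (2) imply $\sum_n\gamma_n<\infty$, so $\pi_n:=\prod_{j\ge n}(1+\gamma_j)$ is finite and tends to $1$. By (3.3), $\pi_n\|x_n-p\|^2$ is nonincreasing. Thus $\|x_n-p\|$ converges, and (3.3) then yields the first two limits in (3.2). The third follows from $u_{n+1}-u_n=(u_{n+1}-x_{n+1})-t_nR_nu_n$.

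In particular, $\{x_n\}$, $\{u_n\}$ and $v_n:=S^nu_n=u_n-R_nu_n$ are bounded. Let $w$ be any weak cluster point of $\{x_n\}$, say $x_{n_i}\rightharpoonup w$. By (3.2), $u_{n_i}\rightharpoonup w$ and $v_{n_i}\rightharpoonup w$, so $w\in C$.

**Step 2.** *$w\in F(S)$.*

Fix $m\ge1$. We have the identity

$$R_mv_n=S^nu_n-S^{n+m}u_n=R_{n+m}u_n-R_nu_n.$$

Therefore, by (2.2) and (3.2),

$$\|R_mv_n\|\le L\|u_n-u_{n+m}\|+\|R_{n+m}u_{n+m}\|+\|R_nu_n\|\to0\qquad(n\to\infty). \tag{3.4}$$

Put $D=\sup_n\|v_n-w\|$. Inequality (2.1), with exponent $m$, gives

$$(1-k)\|R_mv_n-R_mw\|^2\le2\langle R_mv_n-R_mw,\,v_n-w\rangle+\gamma_mD^2.$$

Along $n=n_i$, the first entry of the inner product converges strongly and the second converges weakly to $0$. Hence

$$(1-k)\|w-S^mw\|^2\le\gamma_mD^2. \tag{3.5}$$

So $S^mw\to w$, and by continuity $Sw=\lim_mS^{m+1}w=w$.

**Step 3.** *$w\in EP(F)$.*

By (3.2) and condition (3), $(u_n-x_n)/r_n\to0$. Thus $(A_4)$ and (3.1) give $F(y,w)\le\liminf_iF(y,u_{n_i})\le0$ for every $y\in C$. Given $z\in C$ and $0<t<1$, apply this to $y_t=tz+(1-t)w$. By $(A_1)$ and $(A_4)$,

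$$0=F(y_t,y_t)\le tF(y_t,z)+(1-t)F(y_t,w)\le tF(y_t,z).$$

So $F(y_t,z)\ge0$, and $(A_3)$ gives $F(w,z)\ge0$.

**Step 4.** *The weak cluster point is unique.*

Let $w,w'$ be weak cluster points of $\{x_n\}$. Both lie in $\Omega$ by Steps 2 and 3. By Step 1,

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Computing its limit along the two subsequences gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. The bounded sequence $\{x_n\}$ therefore converges weakly to $w\in\Omega$, and so does $\{u_n\}$ by (3.2). □

**Remark 3.2.** The argument also proves the weak convergence theorem of [3], in which $S$ is $k$-strict pseudo-contractive and $Su_n$ replaces $S^nu_n$ in (1.3), with the same hypotheses on $F$, $\Omega$, $\alpha_n$ and $r_n$. Take $R_n=I-S$, $\gamma_n=0$ and $v_n=u_n$. Then (2.1) still holds, $R_mv_n\to0$ is part of (3.2), and the limit in Step 2 gives $Sw=w$ directly. This result is not a special case of Theorem 3.1: the mapping $Sx=-2x$ on $\mathbb R$ is $\frac13$-strict pseudo-contractive, but its powers are not uniformly Lipschitz.

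## 4. Strong convergence results

We keep the notation of Section 3 and write $w$ for the weak limit.

**Theorem 4.1** ([12, Theorem 4.1]). *Under the hypotheses of Theorem 3.1, $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $\Omega$ if and only if $\liminf_nd(x_n,\Omega)=0$, where $d(x,\Omega)=\inf_{p\in\Omega}\|x-p\|$.*

*Proof.* Only sufficiency needs proof. Let $p\in\Omega$ and $K=\sqrt{\pi_1}$. Since $\pi_n\|x_n-p\|^2$ is nonincreasing and $1\le\pi_n\le\pi_1$, we have $\|x_j-p\|\le K\|x_n-p\|$ for $j\ge n$. Passing to the weak limit in $j$ gives $\|w-p\|\le K\|x_n-p\|$. Adding these bounds and taking the infimum over $p$, we obtain

$$\sup_{j\ge n}\|x_j-w\|\le2K\,d(x_n,\Omega).$$

Hence $x_n\to w$, and $u_n\to w$ by (3.2). □

Recall that $S$ is *semicompact* if every bounded sequence $\{z_n\}\subset C$ with $z_n-Sz_n\to0$ has a strongly convergent subsequence.

**Theorem 4.2** ([12, Theorem 4.2]). *Under the hypotheses of Theorem 3.1, if $S$ is semicompact, then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $\Omega$.*

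*Proof.* By (3.4) with $m=1$, we have $v_n-Sv_n\to0$. So a subsequence of $\{v_n\}$ converges strongly, necessarily to $w$. Since $x_n-v_n\to0$, it follows that $\liminf_nd(x_n,\Omega)=0$, and Theorem 4.1 applies. □

## References

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[2] F. E. Browder and W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. **20** (1967), 197–228.

[3] L.-C. Ceng, S. Al-Homidan, Q. H. Ansari, and J.-C. Yao, *An iterative scheme for equilibrium problems and fixed point problems of strict pseudo-contraction mappings*, J. Comput. Appl. Math. **223** (2009), 967–974.

[4] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[5] T.-H. Kim and H.-K. Xu, *Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions*, Nonlinear Anal. **68** (2008), 2828–2836.

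[6] P. Kumam, N. Petrot, and R. Wangkeeree, *A hybrid iterative scheme for equilibrium problems and fixed point problems of asymptotically k-strict pseudo-contractions*, J. Comput. Appl. Math. **233** (2010), 2013–2026.

[7] Q. Liu, *Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings*, Nonlinear Anal. **26** (1996), 1835–1842.

[8] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[9] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[10] M. O. Osilike, *Iterative approximation of fixed points of asymptotically demicontractive mappings*, Indian J. Pure Appl. Math. **29** (1998), 1291–1300.

[11] J. Schu, *Iterative construction of fixed points of asymptotically nonexpansive mappings*, J. Math. Anal. Appl. **158** (1991), 407–413.

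[12] Z. Wang and Y. Su, *An iterative scheme for equilibrium problems and fixed point problems of asymptotically k-strict pseudo-contractive mappings*, Commun. Korean Math. Soc. **25** (2010), 69–82.

[13] Y. Yao, H. Zhou, and Y.-C. Liou, *Weak and strong convergence theorems for an asymptotically k-strict pseudo-contraction and a mixed equilibrium problem*, J. Korean Math. Soc. **46** (2009), 561–576.
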